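# Adaptive rates for penalized least squares with current status data: a proof without entropy

Claude

*Autonomous unpublished manuscript*

**Abstract** With current status data, one learns only whether an event has happened by a random inspection time. Ma and Kosorok (2006) showed that a penalized least squares estimator of the event time distribution attains the squared error rate $n^{-2s_0/(2s_0+1)}$ when the smoothness $s_0\le s_{\max}$ is unknown. We give a short proof that replaces entropy bounds, chaining and peeling by one orthogonal decomposition of $\mathbb R^n$ and Hoeffding's inequality. As in the original proof, the true function has finite penalty, the smoothing parameters have exact order $n^{-s/(2s+1)}$, and the additive constant in the penalty exceeds a threshold. The threshold depends on neither the true function nor the inspection time distribution, and no growth condition on the estimator is needed. The argument extends to maximum likelihood when the true probabilities stay away from 0 and 1, and to an identifiable Cox model with a bounded parameter set.

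**Keywords** Adaptive estimation · Current status data · Orthogonal decomposition · Penalized M-estimator

## 1 Introduction

Current status data arise when each subject is examined once, at a time $T$, and the examination reveals only whether the event time $Y$ has passed. Demographic surveys, tumor experiments and studies of infection all produce such observations. The nonparametric maximum likelihood estimator of the distribution function of $Y$ converges at rate $n^{1/3}$ (Groeneboom and Wellner, 1992), and so does the estimator of the cumulative hazard in the Cox model (Huang, 1996).

Smoothness permits faster rates, but its order is rarely known. Following Van de Geer (2001), Ma and Kosorok (2006) add a constant to a roughness penalty and optimize over the order of the penalty as well as over the function. Their main result (their Lemma 2.1) is that the least squares estimator then attains the rate belonging to the true order. They state an entropy bound, integrate it, and invoke Van de Geer's oracle inequality, which rests on chaining and peeling.

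The entropy bound is classical for the penalty $\int(F^{(s)})^2$ (Birman and Solomjak, 1967). The penalty of Ma and Kosorok, like that of Ramsay (1998), acts instead on $\log F'$, and it does not control $\int(F^{(s)})^2$. For $s\ge3$ it vanishes on arbitrarily steep exponentials. A complete proof by entropy therefore needs a further approximation argument. The eigenvalue analysis of smoothing splines (Wahba, 1990) does not apply directly either, because the penalty is not quadratic in $F$.

Our goal is a direct proof for this penalty and an arbitrary inspection time distribution. It has two ingredients. The noise is controlled by a higher order variation of $F$, and that variation is controlled by the penalty.

The devices we use come from earlier work. The variation is due to Brudnyi (see Brudnyi, 2015). Orthogonal piecewise polynomials adapted to given points appear in Alpert et al. (1993) and Kohler (2003). Thresholds that grow with the level come from wavelet shrinkage (Delyon and Juditsky, 1996; Donoho and Johnstone, 1998). Keeping a negative quadratic term inside the supremum is the offset method of Liang et al. (2015). Ortelli and Van de Geer (2019) use projections in place of entropy for total variation penalties, at the cost of a logarithmic factor.

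Section 2 contains the whole proof of the main result. Section 3 extends it to the Cox model, with one auxiliary proof in the Appendix. Section 4 concludes.

## 2 Penalized M-estimation for nonparametric models

We observe $n$ independent copies $(T_i,\delta_i)$ of $(T,1\{Y\le T\})$, where $Y$ has distribution function $F_0$. Let $D=[\tau_l,\tau_u]$ be a bounded interval. The roughness of order $s$ is given by

$$
J_1^2(F)=\int_D(F'/F)^2,\qquad J_s^2(F)=\int_D\big(a^{(s-1)}\big)^2\quad\text{for } s\ge2,\ \text{where } F'=e^{a}. \tag{1}
$$

Let $\mathcal F_s$ be the set of nondecreasing $F:D\to[0,1]$ for which $J_s(F)$ is defined, in the Sobolev sense, and finite. Everything in this section also holds for the ordinary choice $J_s^2(F)=\int_D(F^{(s)})^2$.

We write $\|h\|_n^2=n^{-1}\sum_i h(T_i)^2$ and $K_s=n^{1/(2s+1)}$, so that $K_s/n=n^{-2s/(2s+1)}$. The symbol $|\cdot|$ denotes the Euclidean norm of a vector or the length of an interval. Positive constants $c,C$ may change from line to line.

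### 2.1 Data and model assumptions

A1. $T$ is independent of $Y$.

A2. $T$ takes its values in $D$.

A3. $F_0\in\mathcal F_{s_0}$ for an unknown $s_0\in\{1,\dots,s_{\max}\}$, where $s_{\max}$ is known.

For the ordinary penalty, A3 is exactly the Sobolev assumption of Ma and Kosorok. For (1) with $s_0=1$, it follows from that assumption and their lower bound on $F_0$. For (1) with $s_0\ge2$, it is the representation $F_0'=e^a$, with $a$ of Sobolev order $s_0-1$, that they adopt in their Sect. 2.2. Their final bound, Eq. (5) there, is finite only under A3.

### 2.2 The estimators

Put $\operatorname{pen}_s^2(F)=\lambda_n^2(s)\{J_s^2(F)+\lambda_0^2\}$. The modified penalized least squares estimator (MPLSE) $(\hat s,\hat F)$ minimizes

$$
\frac1n\sum_{i=1}^n\{\delta_i-F(T_i)\}^2+\operatorname{pen}_s^2(F)\qquad\text{over } 1\le s\le s_{\max},\ F\in\mathcal F_s. \tag{2}
$$

The maximum likelihood version (MPMLE) replaces each square by the negative Bernoulli log-likelihood. We accept any point within $1/n$ of the infimum, so existence is not an issue. The smoothing parameters may depend on the data, subject to the following condition.

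B1. For each $s$, $\lambda_n(s)=O_p(n^{-s/(2s+1)})$. Moreover, for a constant $\kappa>0$, the event $\Omega_n=\{\lambda_n(s)\ge\kappa n^{-s/(2s+1)}\text{ for all }s\}$ has probability tending to one.

Ma and Kosorok list only the upper bound, but their proof takes $\lambda_n(s)=n^{-s/(2s+1)}$, which B1 includes. They also print the loss and $\|\cdot\|_n^2$ as sums and write the rate with "$\sim$". We use averages and $O_p$, as their proof requires.

### 2.3 Asymptotic properties

**Theorem 2.1** *(Adaptive rate of the MPLSE) Assume A1–A3 and B1. There are constants $\lambda_*$ and $C$, depending only on $s_{\max}$, $|D|$ and $\kappa$, such that for $\lambda_0\ge\lambda_*$ we have on $\Omega_n$*

$$
\|\hat F-F_0\|_n^2+\operatorname{pen}_{\hat s}^2(\hat F)\le2\operatorname{pen}_{s_0}^2(F_0)+R/n, \tag{3}
$$

*where $R\ge0$ and $\mathrm ER\le C$. In particular, for each fixed $\lambda_0\ge\lambda_*$,*

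$$
\|\hat F-F_0\|_n^2=O_p\big(n^{-2s_0/(2s_0+1)}\big).
$$

We need one definition and two lemmas.

**Definition 2.1** For an interval $I$, let $\omega_s(F,I)=\inf_q\sup_I|F-q|$, where $q$ ranges over polynomials of degree less than $s$. Set

$$
V_s(F,D)=\sup\sum_I\omega_s(F,I)^{1/s},
$$

the supremum being over finite families of closed subintervals of $D$ with disjoint interiors. We abbreviate this to $V_s(F)$.

This variation is invariant under affine changes of the time variable.

**Lemma 2.2** *(The variation controls the noise) Fix $t_1,\dots,t_n\in D$, a subspace $U\subset\mathbb R^n$ of dimension at most $r$, and $A>0$. Let $\varepsilon_1,\dots,\varepsilon_n$ be independent and centered, with $|\varepsilon_i|\le1$. There are a constant $C=C(s,r,A)$ and a random variable $R_s\ge0$ with $\mathrm ER_s\le C$ such that*

$$
A\langle\varepsilon,h\rangle-|h|^2\le CK_s\{1+V_s(F)\}+R_s \tag{4}
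$$

*simultaneously for all $F:D\to\mathbb R$ and $u\in U$, where $h_i=F(t_i)-u_i$.*

*Proof* Sort the $t_i$ and write $K=K_s$. Split $\{1,\dots,n\}$ into two consecutive blocks, as evenly as possible, and repeat until only singletons remain. At level $k\ge0$ at most $2^k$ blocks are split, each with at most $2n2^{-k}$ elements.

For a block $B$, let $P_B$ be the space of vectors $\big((q(t_i)-u_i)1\{i\in B\}\big)_i$ with $\deg q<s$ and $u\in U$. If $B$ splits into $B'$ and $B''$, let $W_B$ be the orthogonal complement of $P_B$ in $P_{B'}\oplus P_{B''}$. For a singleton, $P_B$ is a coordinate axis. Hence we have the orthogonal decomposition

$$
\mathbb R^n=P_{\{1,\dots,n\}}\oplus\bigoplus_B W_B,
$$

in which every summand has dimension at most $2(s+r)$. Let $\xi_B$ and $\theta_B$ be the norms of the projections of $A\varepsilon$ and $h$ on $W_B$. Let $\xi_*$ be the norm of the projection of $A\varepsilon$ on the first summand. Then

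$$
A\langle\varepsilon,h\rangle-|h|^2\le\xi_*^2+\sum_B(\xi_B\theta_B-\theta_B^2).
$$

For $\xi,\theta\ge0$ and any integer $j\ge0$,

$$
\xi\theta-\theta^2\le j^2\theta^{1/s}+\xi^2\,1\{\xi>j\}.
$$

This is clear if $\theta\ge\xi$ or $\xi>j$. Otherwise $\theta<\xi\le j$, and $\xi\theta\le j^{2-1/s}\theta^{1/s}$. Apply it to a block at level $k$ with $j_B=(k-k_0)_+$, where $k_0=\lceil\log_2K\rceil$. We obtain

$$
A\langle\varepsilon,h\rangle-|h|^2\le\sum_Bj_B^2\theta_B^{1/s}+Q,\qquad Q=\xi_*^2+\sum_B\xi_B^2\,1\{\xi_B>j_B\}. \tag{5}
$$

The first term on the right does not involve the noise, and $Q$ does not involve $h$.

Let $I_B$ be the interval spanned by the $t_i$ with $i\in B$. Vectors in $W_B$ are supported on $B$ and orthogonal to $P_B$, so $\theta_B\le(\#B)^{1/2}\omega_s(F,I_B)$. The intervals of one level have disjoint interiors. Since $n=K^{2s+1}$, at level $k=k_0+j$ we get

$$
\sum_{B\text{ at level }k}\theta_B^{1/s}\le(2n2^{-k})^{1/(2s)}V_s(F)\le2K\,2^{-j/(2s)}V_s(F).
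$$

Multiplying by $j^2$ and summing bounds the first term on the right of (5) by $CKV_s(F)$.

Hoeffding's (1963) inequality states that $\mathrm P(|\langle\varepsilon,w\rangle|>x)\le2e^{-x^2/2}$ for a unit vector $w$. As the dimensions are bounded, $\mathrm P(\xi_B>x)\le Ce^{-cx^2}$, and likewise for $\xi_*$. Thus the term of $Q$ indexed by $B$ has mean and standard deviation at most $Ce^{-j_B}$. Terms of one level are independent, because their blocks are disjoint. Adding means and standard deviations over the levels gives

$$
\mathrm EQ\le C\sum_{k\ge0}2^ke^{-(k-k_0)_+}\le CK,\qquad
\operatorname{sd}(Q)\le C\sum_{k\ge0}2^{k/2}e^{-(k-k_0)_+}\le C\sqrt K.
$$

Take $R_s=(Q-\mathrm EQ)^2/K$. Then $\mathrm ER_s\le C$ and $Q\le\mathrm EQ+K+R_s$, which proves (4). □

**Lemma 2.3** *(The penalty controls the variation) Every $F\in\mathcal F_s$ satisfies $V_s(F)\le C\{1+J_s(F)\}$, with $C=C(s,|D|)$.*

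*Proof* Taylor's formula and the Cauchy–Schwarz inequality give $\omega_s(F,I)\le|I|^{s-1/2}\|F^{(s)}\|_{L_2(I)}$. By Hölder's inequality, for any interval $D'$,

$$
V_s(F,D')\le|D'|^{1-1/(2s)}\,\|F^{(s)}\|_{L_2(D')}^{1/s}. \tag{6}
$$

This settles the ordinary penalty. Also $V_1(F)\le1$ by monotonicity. It remains to treat (1) with $m=s-1\ge1$. Write $J=J_s(F)$.

A given point is interior to at most one interval of a family, and that interval contributes at most 1. So it suffices to cut $D$ into at most $C(1+J)$ pieces, on each of which $V_s\le C$.

*Cutting.* Let $N=1+\lfloor|D|^{m-1/2}J\rfloor$. Cut $D$ into at most $2N$ intervals $I$ with $|I|\le|D|/N$ and $\int_I(a^{(m)})^2\le J^2/N$. Then $|I|^{2m-1}\int_I(a^{(m)})^2\le1$. On $I$ write $a=p+g$, where $p$ is the Taylor polynomial of degree less than $m$ at an endpoint. It follows that $|g^{(i)}|\le|I|^{-i}$ for $0\le i<m$. Cut $I$ further into at most $m$ pieces on which $p$ is monotone.

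*Rescaling a piece.* Put the origin at the end where $p$ is largest. Take as unit of length the distance over which $p$ falls by 1, or the whole piece if it falls by less. The piece becomes $[0,b]$ with $b\ge1$, and the unit is at most $|I|$. In the new variable, after adding a constant to $p$,

$$
|F'|=e^{p+g},\qquad|g^{(i)}|\le1\quad(0\le i<m),\qquad\int_0^b(g^{(m)})^2\le1.
$$

Since $1\ge\int_0^1|F'|\ge e^{p(0)-2}$, we have $p(0)\le2$. We now use twice that all norms on the polynomials of degree less than $m$ are equivalent. First, $|p-p(0)|\le1$ on $[0,1]$, so the coefficients of $p'$ are bounded by $C$. Second, for $1<x\le b$, rescaling $[0,x]$ to $[0,1]$ gives

$$
1=p(0)-p(1)\le\max_{[0,x]}|p'|\le C\{p(0)-p(x)\}/x.
$$

Hence $e^{p(x)}\le Ce^{-cx}$ on $[0,b]$, while the derivatives of $p$ are bounded by $C(1+x)^m$. Differentiating $e^{p+g}$ and decreasing $c$, we find

$$
|F^{(i)}(x)|\le Ce^{-cx}\quad(1\le i<s),\qquad|F^{(s)}(x)|\le Ce^{-cx}\{1+|g^{(m)}(x)|\}. \tag{7}
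$$

*Summing.* In a family of subintervals of $[0,b]$, consider those with left endpoint in $[j,j+1)$. The ones contained in $[j,j+1]$ contribute at most $Ce^{-cj/s}$ in total, by (6) and (7). There is at most one other, and it contributes at most $(\int_j^b|F'|)^{1/s}\le Ce^{-cj/s}$. Summing over $j\ge0$ gives $V_s(F,[0,b])\le C$. □

*Proof of Theorem 2.1* Condition on the $T_i$. The variables $\varepsilon_i=\delta_i-F_0(T_i)$ are independent, centered and bounded by 1. Put $h_i=\hat F(T_i)-F_0(T_i)$ and $\hat J=J_{\hat s}(\hat F)$. Comparing (2) at $(\hat s,\hat F)$ and at $(s_0,F_0)$, and multiplying by $2n$, gives

$$
|h|^2+2n\operatorname{pen}_{\hat s}^2(\hat F)\le\big\{4\langle\varepsilon,h\rangle-|h|^2\big\}+2n\operatorname{pen}_{s_0}^2(F_0)+2. \tag{8}
$$

Apply Lemmas 2.2 and 2.3 for each $s\le s_{\max}$, with $U$ spanned by $(F_0(T_i))_i$. The term in braces is at most $C_0K_{\hat s}(1+\hat J)+\sum_sR_s$, where $C_0=C_0(s_{\max},|D|)$. On $\Omega_n$, if $\lambda_0\ge2$,

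$$
n\operatorname{pen}_{\hat s}^2(\hat F)\ge\kappa^2K_{\hat s}(\hat J^2+\lambda_0^2)\ge\kappa^2\lambda_0K_{\hat s}(1+\hat J). \tag{9}
$$

Take $\lambda_*=\max(2,C_0/\kappa^2)$. Then one of the two copies of the penalty on the left of (8) absorbs $C_0K_{\hat s}(1+\hat J)$. What remains is (3), with $R=2+\sum_sR_s$. The rate follows from A3 and B1. □

Ma and Kosorok anticipate a similar result for the MPMLE. The same two lemmas give the following one.

**Corollary 2.4** *(Adaptive rate of the MPMLE) Assume A1–A3, B1 and $\eta\le F_0\le1-\eta$ on $D$, for some $\eta>0$. If $\lambda_0$ exceeds a constant depending only on $s_{\max},|D|,\kappa$ and $\eta$, the MPMLE satisfies $\|\hat F-F_0\|_n^2=O_p(n^{-2s_0/(2s_0+1)})$.*

*Proof* With $h_i$ as above, the likelihood ratio of observation $i$ is $1+\zeta_ih_i\le1/\eta$, where

$$
\zeta_i=\frac{\delta_i}{F_0(T_i)}-\frac{1-\delta_i}{1-F_0(T_i)}.
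$$

The $\zeta_i$ are conditionally independent and centered, and $1\le|\zeta_i|\le1/\eta$. Taylor's formula gives $\log(1+x)\le x-\eta^2x^2/2$ for $0<1+x\le1/\eta$. The negative log-likelihood ratio is therefore at least $\eta^2|h|^2/2-\langle\zeta,h\rangle$. Repeat the preceding proof, multiplying by $4n/\eta^2$ instead of $2n$, with noise $\eta\zeta$ and $A=4/\eta^3$. □

### 2.4 Tuning parameters

One value of $\lambda_0$ serves in Theorem 2.1 for every $F_0$ and every distribution of $T$, including those with atoms. When $\lambda_n(s)=n^{-s/(2s+1)}$, taking expectations in (3) gives, for every $n$,

$$
\mathrm E\big\{\|\hat F-F_0\|_n^2+\operatorname{pen}_{\hat s}^2(\hat F)\big\}\le2\{J_{s_0}^2(F_0)+\lambda_0^2\}\,n^{-2s_0/(2s_0+1)}+C/n.
$$

This is Eq. (5) of Ma and Kosorok, with a remainder of order $1/n$ in place of $(\log n)/n$. Their proof also requires $\lambda_0$ to exceed a threshold. Their later remark that any nonzero $\lambda_0$ would do is not proved there, and we do not claim it.

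## 3 Semiparametric models: the Cox model

Each subject now carries a covariate $Z\in\mathbb R^d$, and $\mathrm P(Y\le t\mid Z)=1-\exp\{-e^{\beta_0'Z}\Lambda_0(t)\}$. Fix $M>1$ and compact sets $\mathbb B_1,\mathbb B_2\subset\mathbb R^d$. Let $\mathcal L_s$ be the set of nondecreasing $\Lambda:D\to[1/M,M]$ with finite roughness (1). We assume the following.

A1′. $T$ is independent of $Y$ given $Z$.

A2′. $(T,Z)$ takes its values in $D\times\mathbb B_2$.

A3′. $(\beta_0,\Lambda_0)\in\mathbb B_1\times\mathcal L_{s_0}$ for some $s_0\le s_{\max}$.

A4′. $\Sigma=\mathrm E\operatorname{Var}(Z\mid T)$ is positive definite.

The MPLSE and MPMLE minimize the average loss plus $\operatorname{pen}_s^2(\Lambda)$ over $s\le s_{\max}$ and $(\beta,\Lambda)\in\mathbb B_1\times\mathcal L_s$.

**Theorem 3.1** *(Adaptive rate in the Cox model) Assume A1′–A4′ and B1. If $\lambda_0$ exceeds a constant depending only on $s_{\max},|D|,\kappa,M,\mathbb B_1$ and $\mathbb B_2$, both estimators satisfy*

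$$
|\hat\beta-\beta_0|^2+\|\hat\Lambda-\Lambda_0\|_n^2=O_p\big(n^{-2s_0/(2s_0+1)}\big).
$$

*If $T$ has a density bounded away from zero on $D$, the same rate holds for $\int_D(\hat\Lambda-\Lambda_0)^2$.*

This corresponds to Lemma 3.1 of Ma and Kosorok, whose proof they omit. Our statement makes three conditions explicit that theirs does not. We impose their bounds on $\Lambda_0$ on the estimator too. We assume A4′, since a constant $Z$, for example, leaves $\Lambda_0$ unidentified. For the Lebesgue norm we assume a positive density, since the data cannot determine $\Lambda_0$ where no inspections occur.

For $(\beta,\Lambda)\in\mathbb B_1\times\mathcal L_s$, put

$$
h(t,z)=(\beta-\beta_0)'z+\log\Lambda(t)-\log\Lambda_0(t).
$$

These functions are uniformly bounded. Write $h_i=h(T_i,Z_i)$ and $|h|^2=\sum_ih_i^2$, and let $Ph^2$ be the integral of $h^2$ under the law of $(T,Z)$. The following consequence of Sect. 2 is proved in the Appendix.

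**Lemma 3.2** *Given the $(T_i,Z_i)$, let the $\varepsilon_i$ be as in Lemma 2.2, and let the $\varphi_i$ be fixed $L$-Lipschitz functions with $\varphi_i(0)=0$. For a constant $C=C(s,|D|,M,\mathbb B_1,\mathbb B_2,L)$, with suprema over $\mathbb B_1\times\mathcal L_s$,*

$$
\mathrm E\sup\Big[\sum_i\varepsilon_i\varphi_i(h_i)-|h|^2-CK_s\{1+J_s(\Lambda)\}\Big]_+\le C, \tag{10}
$$

$$
\mathrm E\sup\Big[nPh^2-2|h|^2-CK_s\{1+J_s(\Lambda)\}\Big]_+\le C. \tag{11}
$$

*Proof of Theorem 3.1* The fitted probability is $\mu_i=1-\exp\{-e^{h_i+\beta_0'Z_i}\Lambda_0(T_i)\}$. Let $\mu_{0i}$ be its value at $h_i=0$, and put $\varepsilon_i=\delta_i-\mu_{0i}$. The excess loss of observation $i$ over the truth is

$$
(\mu_i-\mu_{0i})^2-2\varepsilon_i(\mu_i-\mu_{0i})\qquad\text{or}\qquad
\mathrm{KL}(\mu_{0i},\mu_i)-\varepsilon_i(\operatorname{logit}\mu_i-\operatorname{logit}\mu_{0i}),
$$

for least squares and likelihood respectively. The Bernoulli divergence satisfies $\mathrm{KL}(\mu_{0i},\mu_i)\ge2(\mu_i-\mu_{0i})^2$. On a bounded interval of values of $h_i$, the probability $\mu_i$ stays away from 0 and 1, and its derivative stays between two positive constants. So either excess loss is at least $c\{2h_i^2-\varepsilon_i\varphi_i(h_i)\}$, with $\varphi_i$ as in Lemma 3.2.

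Compare the criterion at the estimator and at the truth, and use (10) for each $s$. With $\hat J=J_{\hat s}(\hat\Lambda)$,

$$
c|\hat h|^2+n\operatorname{pen}_{\hat s}^2(\hat\Lambda)\le CK_{\hat s}(1+\hat J)+n\operatorname{pen}_{s_0}^2(\Lambda_0)+O_p(1).
$$

If $\lambda_0\ge\max\{2,(C+1)/\kappa^2\}$, then (9) yields $|\hat h|^2+K_{\hat s}(1+\hat J)=O_p(K_{s_0})$. By (11), also $nP\hat h^2=O_p(K_{s_0})$. All the assertions now follow from

$$
(\hat\beta-\beta_0)'\Sigma(\hat\beta-\beta_0)\le P\hat h^2,\qquad
|\hat\Lambda(t)-\Lambda_0(t)|\le M\big\{|\hat h(t,z)|+|(\hat\beta-\beta_0)'z|\big\}.\qquad\square
$$

## 4 Concluding remarks

The proof shows where adaptation comes from. At order $s$ the noise costs at most $CK_s(1+J_s)$, apart from a remainder with bounded mean. The penalty of the same order covers this cost once $\lambda_0$ is large enough. Only the penalty at the truth remains, so the selected order never has to be compared with $s_0$.

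The assumption $J_s(\hat F)=o_p(n^{1/12})$ of Ma and Kosorok is not used, nor is its analogue for $\hat\Lambda$. We have treated convergence rates only. Their results on asymptotic normality of $\hat\beta$ and on the weighted bootstrap are not reproved here.

## Appendix

### Proof of Lemma 3.2

First we check that $V_s(\log\Lambda)\le C\{1+J_s(\Lambda)\}$. For $s=1$ this follows from monotonicity. For $s\ge2$, the function $F=\Lambda/M$ belongs to $\mathcal F_s$, has the same roughness as $\Lambda$, and takes values in $[M^{-2},1]$. Make the cuts of Lemma 2.3 for $F$. Each cut costs a bounded amount because $\log F$ is bounded. The chain rule carries (7) from $F$ to $\log F$, and the summing step uses only (6) and (7).

Now apply Lemma 2.2 to $\log\Lambda$, with $U$ spanned by $(\log\Lambda_0(T_i))_i$ and the $d$ covariate columns. This proves (10) when $\varphi_i(x)=Lx$ for all $i$.

The general case follows by the contraction argument (Ledoux and Talagrand, 1991; Meir and Zhang, 2003), which we recall. Condition on the $(T_i,Z_i)$. Remove the positive part by adjoining a parameter value at which all terms vanish. The supremum is convex in each $\varepsilon_i\in[-1,1]$, so replacing the $\varepsilon_i$ by independent symmetric signs $\sigma_i$ cannot decrease its expectation. For functions $v$ and $x$ of a parameter $\gamma$, and an $L$-Lipschitz $\varphi$,

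$$
\begin{aligned}
\mathrm E\sup_\gamma\{v+\sigma\varphi(x)\}
&=\tfrac12\sup_{\gamma,\gamma'}\{v(\gamma)+v(\gamma')+\varphi(x(\gamma))-\varphi(x(\gamma'))\}\\
&\le\tfrac12\sup_{\gamma,\gamma'}\{v(\gamma)+v(\gamma')+L|x(\gamma)-x(\gamma')|\}
=\mathrm E\sup_\gamma\{v+L\sigma x\}.
\end{aligned}
$$

Applying this to one coordinate at a time proves (10).

For (11) we symmetrize as in Liang et al. (2015). Let $\tilde h_i$ be the values of $h$ on an independent copy of the sample. By Jensen's inequality we may replace $nPh^2$ by $|\tilde h|^2$. Now

$$
|\tilde h|^2-2|h|^2=\tfrac32\sum_i(\tilde h_i^2-h_i^2)-\tfrac12\big(|\tilde h|^2+|h|^2\big).
$$

Exchange each observation with its copy independently with probability $1/2$. This shows that the process above has the same law as

$$
\tfrac12\Big\{3\sum_i\sigma_i\tilde h_i^2-|\tilde h|^2\Big\}+\tfrac12\Big\{-3\sum_i\sigma_ih_i^2-|h|^2\Big\}.
$$

The maps $x\mapsto\pm3x^2$ are Lipschitz on the bounded range of $h$, so (10) applies to each half and gives (11). The suprema are measurable because the triples $(\beta,\Lambda,J_s(\Lambda))$ form a separable subset of $\mathbb R^d\times C(D)\times\mathbb R$. □
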